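# How Many Components Can a Partial Permutation Test Permute under Non-Gaussian Noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial permutation test of Li, Jiang and Liu either permutes (the discrete test) or rotates (the continuous test) $b$ orthonormal projections of $n$ responses. With $q$ kernel features and Gaussian noise, both tests are exactly valid for every statistic and every $b\le n-q$. We study how much of this range survives under i.i.d. non-Gaussian noise. Our main result concerns the discrete test, statistics of the permuted components, and the linear kernel with Gaussian covariates and $q\le n/10$. As $q$ increases, the critical permutation size passes through four regimes: $n$, $n^{6/5}q^{-2/5}$, $n^{7/8}$ and $n^{7/4}/q$. Below this size, and below $n^{1-\zeta}$ for some $\zeta>0$, we construct projections that are asymptotically i.i.d. in total variation for every sufficiently smooth noise law with all moments. Above it, every choice of projections admits a statistic whose type-I error tends to one, for every symmetric noise law with eight moments and nonzero excess kurtosis. For such laws the continuous test fails beyond $n^{3/4}$, a limit that is attained when the noise has a Gaussian component and all moments. If the statistic may also use the retained components, the discrete threshold falls to $n/q$ when $q/\log n\to\infty$, and the continuous test fails at every diverging size.

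## 1. Introduction

A permutation test is attractive because the analyst may choose the statistic freely. Li, Jiang and Liu (2021) brought this freedom to the comparison of regression functions across groups. Their test holds fixed the projections of the response on the leading eigenvectors of a kernel matrix, and permutes or rotates the other $b$ projections. Their validity theorems assume Gaussian noise and treat permutation and rotation alike. Their simulations with uniform noise suggest that light tails may be enough. It is therefore natural to ask how far the guarantee for every statistic extends beyond Gaussian noise.

Orthonormal residuals go back to Theil (1965). Huh and Jhun (2001) and Kherad-Pajouh and Renaud (2010) permuted such residuals, and Langsrud (2005) rotated them. The exactness of these tests rests on spherical symmetry. For exchangeable noise, Lei and Bickel (2021) constructed about $n/q$ linear statistics whose joint law is exactly invariant under cyclic shifts. Wen, Wang and Wang (2025), Guan (2024), and Li, Zhou and Zhang (2026) obtained finite-sample guarantees from specially structured comparisons. Xia et al. (2026) studied the robustness of the F-test. These works do not determine how many residual contrasts can be made approximately exchangeable.

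Two other lines of work are related. Kim et al. (2022) found tight conditions for local permutation tests of conditional independence to be valid for every binned statistic. The error there comes from binning a covariate. Bubeck and Ganguly (2018) proved an entropic central limit theorem for projections of i.i.d. variables with a spectral gap. For random projections, it gives approximate Gaussianity up to dimension about $\sqrt n$. Exchangeability is a weaker requirement than Gaussianity, and we exploit the difference.

In this paper, the central quantity is

$$
b^*(n,q)=\begin{cases}
n, & q\le n^{1/2},\\
n^{6/5}q^{-2/5}, & n^{1/2}\le q\le n^{13/16},\\
n^{7/8}, & n^{13/16}\le q\le n^{7/8},\\
n^{7/4}/q, & q\ge n^{7/8}.
\end{cases}\tag{1}
$$

Table 1 lists the critical permutation sizes for the linear kernel with Gaussian covariates and $q\le n/10$.

**Table 1.** Critical permutation sizes. Under Gaussian noise, all four cases allow $b=n-q$.

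| Test | Arbitrary statistics | Statistics of the permuted components |
|---|---|---|
| Continuous | no diverging size | $n^{3/4}$ |
| Discrete | $n/q$, if $q/\log n\to\infty$ | $b^*(n,q)$ |

The impossibility results hold for every choice of eigenvectors and every symmetric noise law with eight moments and nonzero excess kurtosis. The constructions require smooth noise with all moments, and the one for the continuous test also requires a Gaussian component. The threshold $b^*$ is sharp in order when $q\ge n^{1/2+c}$ for some $c>0$. For smaller $q$ we determine its exponent only.

Section 2 sets up the problem. Section 3 treats arbitrary statistics, and Section 4 gives the main results, for statistics of the permuted components. Section 5 describes the eigenvectors that attain the bounds. Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2. Notations, Validity, and Noise Conditions

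### 2.1. Notations and the Two Tests

We observe covariates $X_i\in\mathbb R^d$, group labels $Z_i$ and responses $Y_i$ for $1\le i\le n$. The null hypothesis is that all groups share one regression function:

$$Y_i=f_0(X_i)+\varepsilon_i .$$

The noises are i.i.d., centered, and independent of the covariates and labels. Their law does not change with $n$, and we scale its variance to one. None of our constructions uses this law or its variance.

The kernel is $K(x,x')=\phi(x)^\top\phi(x')$ with $\phi(x)\in\mathbb R^q$, and $f_0$ is linear in $\phi$. Let $\Phi$ be the $n\times q$ feature matrix and $\mathbf X$ the $n\times d$ covariate matrix. By the *Gaussian design* we mean $\phi(x)=(1,x^\top)^\top$, i.i.d. $X_i\sim\mathcal N(0,I_d)$, and $q=d+1\le n/10$.

Let $U$ be a $b\times n$ matrix with orthonormal rows, chosen without using $Y$, and let $W=UY$. Let $\Pi$ be a uniform $b\times b$ permutation matrix for the discrete test, or a Haar orthogonal matrix for the continuous test. The $p$-value of a statistic $T$ is

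$$p=\Pr\{T(G_\Pi Y)\ge T(Y)\mid Y\},\qquad G_\Pi=I_n+U^\top(\Pi-I_b)U .$$

Statistics may depend on the covariates, the labels and $U$, and we condition on these throughout.

We call $U$ *admissible* if $U\Phi=0$. Its rows are then eigenvectors of the kernel matrix with eigenvalue zero, and the test is Algorithm 1 of Li, Jiang and Liu (2021). That algorithm leaves the basis of the zero eigenspace unspecified. Our constructions are admissible. Our impossibility results cover all $U$, so they also cover tests built from any other kernel.

We write $\|\cdot\|$ for the Euclidean norm of the entries of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. Constants $c,C$ may depend on the noise law and on fixed parameters, but not on $n$, $q$ or $b$.

### 2.2. Validity for a Class of Statistics

Define the worst-case excess type-I error

$$\mathcal E_{\rm all}(U)=\sup_{f_0,\,T,\,\alpha\in(0,1)}\{\Pr(p\le\alpha)-\alpha\}.$$

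Define $\mathcal E_{\rm res}(U)$ in the same way, with $T$ restricted to *residual statistics*, those that depend on $Y$ only through $W$. When $U$ is admissible and $b=n-\operatorname{rank}(\Phi)$, these are exactly the statistics unchanged by adding a null function to the response. The F statistic is one example.

If the excess error tends to zero, the test is asymptotically valid uniformly over the class of statistics. If it tends to one, some statistic in the class rejects a true null with probability tending to one at every fixed level.

A large $b$ is desirable. For admissible $U$, consider a departure from the null whose direction is uniform in the orthogonal complement of the features. On average, it puts the fraction $b/\{n-\operatorname{rank}(\Phi)\}$ of its squared length into $W$.

### 2.3. Conditions on the Noise

**Condition 1.** The noise has all moments and an infinitely differentiable density $g$. For every $k\ge1$, $g^{(k)}=\rho_kg$ with $\mathbb E\rho_k(\varepsilon_1)^2<\infty$.

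**Condition 2.** The noise is symmetric, $\mathbb E\varepsilon_1^8<\infty$, and $\kappa_4=\mathbb E\varepsilon_1^4-3\ne0$.

Condition 1 is used for the constructions and allows skewness. It is preserved by adding an independent variable with all moments, because the new $\rho_k$ are conditional expectations of the old ones. Hence any noise with all moments satisfies it once independent Gaussian noise of any fixed variance is added to the responses.

Condition 2 is used for the impossibility results and includes the uniform law. The logistic law satisfies both conditions, as does the sum of independent uniform and Gaussian variables.

## 3. Partial Permutation Test with Arbitrary Statistics

Under non-Gaussian noise the retained components are generally dependent on $W$. A statistic can exploit this dependence, which restricts the permutation size severely.

**Theorem 1.**

(i) Under Condition 2 and for any designs, the continuous test has $\inf_U\mathcal E_{\rm all}(U)\to1$ whenever $b\to\infty$.

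(ii) For any designs with $bq/n\to0$, there are admissible $U$ for which the discrete test has $\mathcal E_{\rm all}(U)=O(\sqrt{bq/n})$ under every law satisfying Condition 1.

(iii) Assume Condition 2 and the Gaussian design, with $q/\log n\to\infty$ and $bq/n\to\infty$. Then the discrete test has $\inf_U\mathcal E_{\rm all}(U)\to1$ in probability.

For admissible $U$, the statistic responsible for (i) and (iii) is simply $\pm\sum_iY_i^4$. Part (ii) uses residuals of Theil's type for the $b$ units of smallest leverage.

## 4. Partial Permutation Test with Residual Statistics

### 4.1. The Continuous Test

Residual statistics allow much larger sizes, because only the marginal law of $W$ has to be nearly invariant.

**Theorem 2.** Consider the continuous test and any designs.

(i) Under Condition 2, if $b/n^{3/4}\to\infty$, then $\inf_U\mathcal E_{\rm res}(U)\to1$.

(ii) If $q\le n/10$ and $b=o(n^{3/4})$, there are admissible $U$ with $\mathcal E_{\rm res}(U)\to0$ whenever the noise is the sum of a nondegenerate Gaussian variable and an independent variable with all moments.

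### 4.2. The Discrete Test

The discrete test can pass this barrier. Put $N=\lfloor n/2\rfloor$, and let $\Psi$ be the $N\times q$ matrix with rows $\{\phi(X_{2i-1})-\phi(X_{2i})\}^\top/\sqrt2$. Its leverages are the diagonal entries of the projection onto its column space.

**Theorem 3.** Fix $\zeta,C_0>0$. Suppose that $q\le n^{5/6}$ and that all leverages of $\Psi$ are at most $C_0\max(q,\sqrt n)/n$. If $b=o(b^*(n,q))$ and $b\le n^{1-\zeta}$, there are admissible $U$ with the following property. Under every law satisfying Condition 1, the total variation distance between $W$ and some vector with i.i.d. coordinates tends to zero. In particular, the discrete test has $\mathcal E_{\rm res}(U)\to0$.

Thus, under the leverage condition, $\sqrt n$ features can be removed while leaving $n^{1-\zeta}$ asymptotically i.i.d. residuals.

### 4.3. Special Case: Gaussian Covariates

For the Gaussian design, the construction extends to all $q\le n/10$, and there is a matching impossibility result.

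**Theorem 4.** Consider the discrete test under the Gaussian design.

(i) If $b=o(b^*(n,q))$ and $b\le n^{1-\zeta}$ for a fixed $\zeta>0$, there are admissible $U$ with $\mathcal E_{\rm res}(U)\to0$ in probability under every law satisfying Condition 1.

(ii) If $b/b^*(n,q)\to\infty$, then $\inf_U\mathcal E_{\rm res}(U)\to1$ in probability under every law satisfying Condition 2.

The restriction $b\le n^{1-\zeta}$ is automatic when $q\ge n^{1/2+c}$. Part (ii) shows that once $q/\sqrt n\to\infty$, no basis of the residual space makes the full size $b=n-q$ valid for all residual statistics.

The exponents arise as follows. Approximate exchangeability forces each noise variable to feed mainly one coordinate of $W$, with total squared weight $O(n^{3/4})$ left over for mixing. Removing the covariates uses weight of order $bq/n$, which gives the bound $n^{7/4}/q$.

When $q\le b$, this removal also adds to the covariance of $W$ about $q$ eigenvalues of order $b/n$. Orthonormality can be restored in two ways. One can raise the other eigenvalues to the same level, which uses weight $b^2/n$ and gives $n^{7/8}$. Or one can cancel the added covariance, which leaves a fourth-cumulant error of squared norm $q^2b^5/n^6$ and gives $n^{6/5}q^{-2/5}$. Part (ii) shows that no other scheme does better in order.

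## 5. Implementation: Choice of the Eigenvectors

### 5.1. Common Structure

Let $\tilde Y_i=(Y_{2i-1}-Y_{2i})/\sqrt2$. These differences have feature matrix $\Psi$ and symmetric i.i.d. noise. Choose a set $S_0$ of $b$ indices and put

$$W=(1+\tau)^{-1/2}\big(\tilde Y_{S_0}+L\tilde Y_{\rm rest}\big).\tag{2}$$

This defines an admissible $U$ if

$$LL^\top=\tau I_b,\qquad \Psi_0+L\Psi_{\rm rest}=0.\tag{3}$$

A subscript on $\Psi$ selects the rows in the corresponding set, and unused indices receive zero columns of $L$. Both constructions use a reserve set $S_*$ to remove the features. We write $\Psi_*^+$ for the Moore–Penrose inverse of $\Psi_*$. The sets are specified in Appendix A4.

### 5.2. Filling the Covariance

For $q>n^{13/16}$, take a further set $S_\circ$ and a matrix $O$ with $b$ orthonormal rows such that $O\Psi_\circ=0$. Set

$$R=-\Psi_0\Psi_*^+,\qquad \tau=\|R\|_{\rm op}^2,\qquad L=\big[\,R,\ (\tau I_b-RR^\top)^{1/2}O\,\big].\tag{4}$$

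The two blocks act on $S_*$ and $S_\circ$. A uniformly random $O$ serves our purpose.

### 5.3. Cancelling the Covariance

For $q\le n^{13/16}$, fix an integer $\nu\ge\max(2,1/\zeta)$ and distinct positive numbers $x_1,\dots,x_\nu$ with mean square one. Solve the Vandermonde system

$$\frac1\nu\sum_{l=1}^\nu x_ly_l=1,\qquad \sum_{l=1}^\nu x_l^{s-1}y_l=0\quad(s=4,6,\dots,2\nu).\tag{5}$$

Put $\lambda=\nu^{-1}\sum_ly_l^2$, which is at least one by the Cauchy–Schwarz inequality. Let $k$ be the largest multiple of $\nu$ not exceeding $N/(160\lambda b)$, and extend $(x_l,y_l)$ periodically to $1\le l\le k$.

Take further sets $S_1,\dots,S_k$ of size $b$. For a symmetric $b\times b$ matrix $B$, define

$$D_l=\frac{x_lI_b-y_lB}{k},\qquad R(B)=-\Big(\Psi_0+\sum_{l=1}^kD_l\Psi_l\Big)\Psi_*^+,\qquad L=[D_1,\dots,D_k,R(B)].\tag{6}$$

We have $\sum_lD_lD_l^\top=k^{-1}(I_b-2B+\lambda B^2)$. Hence $LL^\top=k^{-1}I_b$ provided that

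$$B=\tfrac\lambda2B^2+\tfrac k2R(B)R(B)^\top.\tag{7}$$

Under the assumptions of Theorem 3, iterating (7) from zero converges to a solution. The equations (5) act like Richardson extrapolation. They let $B$ change the covariance to first order, while the higher cumulants up to order $2\nu$ change only to second order.

## 6. Discussion

Under Gaussian noise, the validity of the partial permutation test with a finite feature space does not depend on whether one permutes or rotates. Nor does it depend on the basis of the zero eigenspace, or on whether the statistic uses the retained components. Under non-Gaussian noise all three choices matter. Permuting a designed basis and using only the permuted components gives the largest valid size.

Our negative results concern guarantees for whole classes of statistics. A particular statistic may remain valid beyond our thresholds, so the results do not contradict the simulations of Li, Jiang and Liu (2021). Our positive results are asymptotic, and we have neither optimized power nor studied finite-sample performance. We leave open whether $b$ can be proportional to $n$ for all $q=o(\sqrt n)$, and how $b^*$ changes under heavy tails.

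---

# Supplementary Material

Appendix A1 collects basic tools. Appendix A2 proves Theorem 1. Appendix A3 proves Theorems 2(i) and 4(ii). Appendix A4 proves Theorems 2(ii), 3 and 4(i).

## A1. Basic Tools

The $p$-value is valid under any invariant law. Hence $\mathcal E_{\rm res}\le\delta$ if the null law of $W$ is within total variation distance $\delta$ of a $\Pi$-invariant law. The same holds for $\mathcal E_{\rm all}$, $Y$ and $G_\Pi$. Conversely, if some null function and statistic give $\mathbb Ep\le\delta$, then Markov's inequality makes the corresponding excess error at least $1-2\sqrt\delta$.

For an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$, all singular values lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). In particular, under the Gaussian design $\|\mathbf X\|_{\rm op}\le3\sqrt n$ with probability tending to one.

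For a matrix $L$ with columns $\ell_i$, put $\mathcal K_s(L)=\sum_i\ell_i^{\otimes s}$. Then

$$\|\mathcal K_s(L)\|^2=\sum_{i,j}\langle\ell_i,\ell_j\rangle^s,\qquad \|\mathcal K_s(AL)\|\le\|A\|_{\rm op}^s\|\mathcal K_s(L)\|.\tag{A1}$$

For a symmetric tensor $\mathcal A$, let $\mathcal A_\gamma$ denote its entry in which index $i$ occurs $\gamma_i$ times.

**Lemma A1.** Let $\xi_i$ be i.i.d., let $\chi_0=1$, and let $\chi_1(\xi_1),\dots,\chi_s(\xi_1)$ be centered and square integrable. Every symmetric tensor $\mathcal A$ of order $s$, in any dimension, satisfies

$$\mathbb E\Big\{\sum_{|\gamma|=s}\frac{s!}{\gamma!}\mathcal A_\gamma\prod_i\chi_{\gamma_i}(\xi_i)\Big\}^2\le C\|\mathcal A\|^2 .$$

*Proof.* Terms whose multi-indices have different supports are orthogonal. At most $2^s$ multi-indices share a support, and each product has bounded second moment. Apply the Cauchy–Schwarz inequality within each support. ∎

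Let $H_j$ be the monic Hermite polynomials, and let $\mathcal H(x)$ be the order-four tensor with entries $\prod_iH_{\gamma_i}(x_i)$. It satisfies $\langle v^{\otimes4},\mathcal H(x)\rangle=H_4(\langle v,x\rangle)$ for unit $v$. Hence $\mathcal H(Vx)=V^{\otimes4}\mathcal H(x)$ whenever $VV^\top=I$.

Under Condition 2, the functions $H_1,H_2,H_3,H_4-\kappa_4$ of the noise are centered and square integrable. For such $V$ and any symmetric $\mathcal T$, Lemma A1 therefore gives

$$\mathbb E\langle\mathcal T,\mathcal H(V\varepsilon)\rangle=\kappa_4\langle\mathcal T,\mathcal K_4(V)\rangle,\qquad \operatorname{Var}\langle\mathcal T,\mathcal H(V\varepsilon)\rangle\le C\|\mathcal T\|^2.\tag{A2}$$

**Lemma A2.** For the discrete test, $\mathcal E_{\rm res}(U)\ge1-1/b$ unless all rows of $U\Phi$ are equal.

*Proof.* Suppose $v=U\Phi\beta$ is not a constant vector. Take $f_0=t\beta^\top\phi$ and $T=\langle v,W\rangle$. As $t\to\infty$, with probability tending to one, every permutation that moves $v$ strictly decreases $T$. At most a fraction $1/b$ of permutations fix $v$. Thus $\Pr(p\le1/b)\to1$. ∎

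## A2. Partial Permutation Test with Arbitrary Statistics

**Proof of Theorem 1(i) and (iii).** Take $f_0=0$ and $T(Y)=\operatorname{sgn}(\kappa_4)\sum_iH_4(Y_i)$. This is a kurtosis contrast of the kind used in independent component analysis (Comon, 1994). For an orthogonal matrix $G$, put

$$D(G)=n-\sum_{i,j}G_{ij}^4\ \ge\ \sum_i\big(1-\max_j|G_{ij}|\big).$$

The tensor $\mathcal K_4(I_n)-\mathcal K_4(G^\top)$ has squared norm $2D(G)$. By (A2), $T(\varepsilon)-T(G\varepsilon)$ has mean $|\kappa_4|D(G)$ and variance at most $CD(G)$. Thus $\mathbb Ep\le\mathbb E\min\{1,C/D(G_\Pi)\}$. It suffices to show that $D(G_\Pi)\to\infty$ in probability, uniformly in $U$.

For (i), let $u_i$ be the columns of $U$ and $P=U^\top U$. For fixed $i$,

$$(G_\Pi)_{ij}=\delta_{ij}-P_{ij}+\|u_i\|\langle u_j,\theta\rangle,$$

where $\theta$ is uniform on the unit sphere of $\mathbb R^b$. We have $\mathbb E\langle u_i,\theta\rangle^2=P_{ii}/b$ and $\mathbb E\sum_j\langle u_j,\theta\rangle^4\le3/b$. Hence, with probability $1-O(1/b)$,

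$$|\langle u_i,\theta\rangle|\le\|u_i\|/2\qquad\text{and}\qquad\max_j|\langle u_j,\theta\rangle|\le1/4 .$$

Since $|P_{ij}|\le1/2$ for $j\ne i$, this event implies $\max_j|(G_\Pi)_{ij}|\le1-P_{ii}/4$. As $\sum_iP_{ii}=b$, Markov's inequality gives $D(G_\Pi)\ge b/8$ with probability $1-O(1/b)$.

For (iii), Lemma A2 lets us assume that $G_\Pi\mathbf X=\mathbf X$ for all $\Pi$. Because $d/\log n\to\infty$, chi-square tail bounds give the following with probability tending to one: $\|X_i-\mathbf X^\top z\|^2\ge d$ for every $i$ and every signed coordinate vector $z\ne e_i$. We also assume $\|\mathbf X\|_{\rm op}\le3\sqrt n$.

Let $g_i$ be row $i$ of $G=G_\Pi$, and let $z$ be a nearest signed coordinate vector. Then $\|g_i-z\|^2=2(1-\max_j|G_{ij}|)$. If $z=e_i$, this equals $2(1-G_{ii})$. Otherwise $d\le\|\mathbf X^\top(g_i-z)\|^2\le9n\|g_i-z\|^2$. In both cases,

$$1-\max_j|G_{ij}|\ge\frac{d}{36n}(1-G_{ii}).$$

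Summing gives $D(G_\Pi)\ge d(b-\operatorname{tr}\Pi)/(36n)$. This diverges in probability, since $\mathbb E\operatorname{tr}\Pi=1$. ∎

**Proof of Theorem 1(ii).** Let $P$ project onto the column space of $\Phi$. Let the $b\times n$ matrix $E$ select the $b$ units with smallest $P_{ii}$, and put $P_0=EPE^\top$. Then $\operatorname{tr}P_0\le bq/n<1$ for large $n$. The matrix $U=(I_b-P_0)^{-1/2}E(I_n-P)$ is admissible, and

$$\|U-E\|^2=2b-2\operatorname{tr}\{(I_b-P_0)^{1/2}\}\le2bq/n .$$

The permutation matrix $\Pi'=I_n+E^\top(\Pi-I_b)E$ satisfies $\|G_\Pi-\Pi'\|\le4\|U-E\|$. For large $n$ we can therefore write $G_\Pi=e^A\Pi'$, with $A$ skew-symmetric and $\|A\|\le C\sqrt{bq/n}$.

The vector $\Pi'\varepsilon$ has the law of $\varepsilon$. The derivative in $t$ of the density of $e^{tA}\varepsilon$ has $L^1$ norm

$$\mathbb E\Big|\sum_{i\ne j}A_{ij}\rho_1(\varepsilon_i)\varepsilon_j\Big|\le C\|A\|,$$

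because terms with different sets $\{i,j\}$ are orthogonal. Since $G_\Pi\Phi=\Phi$, we obtain $d_{\rm TV}(G_\Pi Y,Y)\le C\sqrt{bq/n}$ for each $\Pi$. Averaging over $\Pi$ gives an invariant law within this distance of the law of $Y$. ∎

## A3. Lower Bounds for Residual Statistics

The two lower bounds rest on two lemmas. For an $m\times n$ matrix $V$, define

$$M(V)=\sum_{i=1}^nw_iw_i^\top,\qquad w_i=(V_{ji}V_{j'i})_{j<j'}\in\mathbb R^{\binom m2}.$$

**Lemma A3.** Assume Condition 2, $m\ge6$ and $\binom m2\ge2n$. Let $J$ be an $m\times b$ matrix with orthonormal rows. Suppose that $QJ\Pi$ has the law of $J\Pi$ for every signed permutation matrix $Q$. Then, under $f_0=0$, some residual statistic has $\mathbb Ep\le C/\|M(JU)\|^2$.

*Proof.* Write $M=M(JU)$, and assume $M\ne0$. Let $\mathcal K^\circ$ be the component of $\mathcal K_4(JU)$ orthogonal to the tensors invariant under signed permutations. Put $\Delta=\|\mathcal K^\circ\|$.

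First, we bound $\Delta$ by the rank argument behind the bound of Welch (1974). The entries of $M$ are distinct entries of $\mathcal K_4(JU)$. For an invariant tensor, the corresponding matrix is a multiple of the identity. Since $M$ has rank at most $n$, we have $(\operatorname{tr}M)^2\le n\|M\|^2$. Therefore

$$\Delta^2\ge\|M\|^2-(\operatorname{tr}M)^2\big/\tbinom m2\ge\|M\|^2/2 .$$

Second, let $\mathcal T=\operatorname{sgn}(\kappa_4)\mathcal K^\circ/\Delta$. We claim that, for uniform $Q$ and every order-four tensor $\mathcal A$,

$$\mathbb E\langle Q^{\otimes4}\mathcal T,\mathcal A\rangle^2\le\|\mathcal A\|^2/(m-1).\tag{A3}$$

The second-moment operator of $Q^{\otimes4}\mathcal T$ has trace one and commutes with the group. It suffices to show that its top eigenspace has dimension at least $m-1$. This eigenspace is stable under the group and contains no nonzero invariant tensor.

Suppose sign changes act nontrivially on it. Diagonalizing them yields a nonzero tensor in the eigenspace whose nonzero entries all have the same nonempty set of indices of odd multiplicity. That set has size two or four, so permuting indices produces at least $m$ orthogonal tensors.

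Otherwise the eigenspace is a representation of the symmetric group with no trivial component. It has no sign component either, since any four indices are fixed by some transposition. Every other irreducible representation has dimension at least $m-1$. This proves (A3).

Third, take $T(W)=\langle\mathcal T,\mathcal H(JW)\rangle$. By (A2), its mean is $|\kappa_4|\Delta$ and its variance is at most $C$. Any $V$ with $m$ orthonormal rows has $\|\mathcal K_4(V)\|^2\le\|V^\top V\|^2=m$. Using (A2) given $\Pi$, and then (A3),

$$\mathbb ET(\Pi W)^2\le C+\kappa_4^2\,\mathbb E\langle\mathcal T,\mathcal K_4(QJ\Pi U)\rangle^2\le C .$$

Compare both $T(W)$ and $T(\Pi W)$ with $|\kappa_4|\Delta/2$. Chebyshev's inequality gives $\mathbb Ep=\Pr\{T(\Pi W)\ge T(W)\}\le C/\Delta^2$. ∎

Write $\sigma_r$ for the $r$th largest singular value.

**Lemma A4.** Under the Gaussian design, let $m'\le n$ satisfy $m'd/(n\log n)\to\infty$, and put $r=\lceil\min(m',d)/64\rceil$. With probability tending to one,

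$$\sigma_r(A\mathbf X)\ge\tfrac15\sqrt{\max(m',d)}$$

simultaneously for all $m'\times n$ matrices $A$ whose rows are unit vectors with disjoint supports.

*Proof.* Put $m_0=\min(m',d)$ and $m_1=\max(m',d)$. For fixed $A$, the matrix $A\mathbf X$ is standard Gaussian. Its singular values satisfy

$$\mathbb E\sum_j\sigma_j^2=m_0m_1,\qquad \mathbb E\sum_j\sigma_j^4=m_0m_1(m_0+m_1+1).$$

Hölder's inequality gives $\mathbb E\sum_j\sigma_j\ge m_0\sqrt{m_1/3}$. The sum of singular values is $\sqrt{m_0}$-Lipschitz in the entries. By Gaussian concentration, except with probability $2e^{-cm_0m_1}$,

$$\sum_j\sigma_j\ge\tfrac12m_0\sqrt{m_1},\qquad \|A\mathbf X\|\le2\sqrt{m_0m_1}.$$

Since $\sum_j\sigma_j\le\sqrt{r-1}\,\|A\mathbf X\|+m_0\sigma_r$, we then have $\sigma_r\ge\sqrt{m_1}/4$.

There are at most $(m'+1)^n$ support patterns, each with at most $n$ nonzero entries. The class of matrices $A$ therefore contains an $n^{-1}$-net of size $e^{Cn\log n}$. Take a union bound over the net. Passing to the nearest net point changes $\sigma_r$ by at most $\|\mathbf X\|_{\rm op}/n$, which tends to zero in probability. ∎

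**Proof of Theorem 2(i).** For the continuous test, Lemma A3 applies with $m=b$ and any orthogonal $J$. Let $u_i$ be the columns of $U$. Averaging over a Haar matrix $J$ gives

$$\mathbb E\operatorname{tr}M(JU)=\frac12\Big(1-\frac3{b+2}\Big)\sum_i\|u_i\|^4\ge\frac{b^2}{4n}.$$

Some $J$ therefore has $\|M\|^2\ge(\operatorname{tr}M)^2/n\ge b^4/(16n^3)$, which diverges. ∎

**Proof of Theorem 4(ii).** An equivalent form of (1) is

$$b^*=\min\big\{n,\ n^{7/4}/q,\ \max(n^{7/8},\,n^{6/5}q^{-2/5})\big\}.$$

Since $b\le n$ and $b/b^*\to\infty$, we have $b/n^{3/4}\to\infty$ and eventually $q\ge\sqrt n$.

Let $m=\lfloor b/2\rfloor$, and let $J$ have rows $(e_{2j-1}-e_{2j})^\top/\sqrt2$. Permuting pairs and swapping within pairs shows that $J$ meets the requirement of Lemma A3. Put $V=JU$ and $M=M(V)$. By Lemma A2, we may assume $V\mathbf X=0$.

Work on the event of Lemma A4 with $m'=\lfloor m/2\rfloor$, intersected with $\{\|\mathbf X\|_{\rm op}\le3\sqrt n\}$. We show that on this event $\|M\|\le C_1$ forces $b\le Cb^*$, where $C$ depends only on $C_1$. It follows that $\|M\|\to\infty$ uniformly in $U$, and Lemma A3 then completes the proof.

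First, we separate the large entries of $V$ from the rest, in the spirit of the decomposition of Rudelson and Vershynin (2008). Write column $i$ as $v_i=a_ie_{j(i)}+z_i$, where $a_i$ is an entry of largest absolute value and $z_i$ vanishes at $j(i)$. Let $A$ have columns $a_ie_{j(i)}$ and let $R$ have columns $z_i$, so that $V=A+R$. The rows of $A$ have disjoint supports, contained in the sets $I_j=\{i:j(i)=j\}$. Now

$$2\|w_i\|^2=\|v_i\|^4-\sum_jV_{ji}^4\ge\|v_i\|^2(\|v_i\|^2-a_i^2)\ge\|z_i\|^4,$$

and $\sum_i\|w_i\|^4\le\|M\|^2$. By Hölder's inequality,

$$\|R\|^2\le n^{3/4}\Big(\sum_i\|z_i\|^8\Big)^{1/4}\le Cn^{3/4}.\tag{A4}$$

Second, we bound the cross term $\Gamma=RA^\top$, whose $j$th column is $\Gamma_j=\sum_{i\in I_j}a_iz_i$. Let $M_j$ be the principal submatrix of $M$ on the pairs containing $j$, indexed by the other member of the pair. Deleting the zero $j$th coordinate from the vectors below, we have

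$$M_j\succeq\sum_{i\in I_j}a_i^2z_iz_i^\top,\qquad |I_j|\sum_{i\in I_j}a_i^2z_iz_i^\top\succeq\Gamma_j\Gamma_j^\top .$$

Thus $\|\Gamma_j\|^2\le|I_j|\,\|M_j\|$. Each entry of $M$ lies in at most two of the $M_j$, so $\sum_j\|M_j\|\le\sqrt{2m}\,\|M\|$.

By Markov's inequality, there is a set $\mathcal J$ of $m'$ rows on which $|I_j|\le4n/m$ and the squared row norm of $R$ is at most $4\|R\|^2/m$. For this set,

$$\|\Gamma_{\mathcal J\mathcal J}\|^2\le Cn/\sqrt b.\tag{A5}$$

Third, we use the covariates. By (A4), the rows of $R_{\mathcal J}$ have squared norm at most $Cn^{3/4}/b=o(1)$. The rows of $A_{\mathcal J}$ therefore have squared norm at least $1/2$ for large $n$. Since $R_{\mathcal J}\mathbf X=-A_{\mathcal J}\mathbf X$, Lemma A4 gives

$$\sigma_r(R_{\mathcal J})^2\ge c\max(b,q)/n,\qquad r\ge c\min(b,q).\tag{A6}$$

Hence $\|R\|^2\ge cbq/n$. With (A4), this yields $b\le Cn^{7/4}/q$.

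Fourth, we use orthonormality. The identity $VV^\top=I$ reads

$$RR^\top=(I-AA^\top)-\Gamma-\Gamma^\top .$$

The matrix $I-AA^\top$ is diagonal, and its entries are the squared row norms of $R$. Restrict to $\mathcal J$ and apply Weyl's inequality, (A5) and (A6):

$$c\,\frac bn\le\sigma_r(R_{\mathcal J})^2\le\frac{Cn^{3/4}}b+\frac{2\|\Gamma_{\mathcal J\mathcal J}\|}{\sqrt r}\le\frac{Cn^{3/4}}b+C\Big\{\frac n{\sqrt b\,\min(b,q)}\Big\}^{1/2}.$$

So either $b\le Cn^{7/8}$ or $b^{5/2}\min(b,q)\le Cn^3$. The second alternative gives $b\le Cn^{6/5}q^{-2/5}$ if $q\le b$, and $b\le Cn^{6/7}\le Cn^{7/8}$ if $q>b$. Together with the third step and $b\le n$, this proves $b\le Cb^*$. ∎

## A4. Validity of the Constructions

The positive results rest on three lemmas. The first combines interpolation with the cumulant expansion (Barbour, 1986; Lytova and Pastur, 2009, Proposition 3.1). For a variable $\xi$ with cumulants $\kappa_s(\xi)$ and $\mathbb E|\xi|^{s_0}<\infty$, and a smooth $h$ with bounded derivatives, that expansion states

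$$\Big|\mathbb E\xi h(\xi)-\sum_{s=1}^{s_0-1}\frac{\kappa_s(\xi)}{(s-1)!}\mathbb Eh^{(s-1)}(\xi)\Big|\le C_{s_0}\,\mathbb E|\xi|^{s_0}\sup|h^{(s_0-1)}|.\tag{A7}$$

**Lemma A5.** Let $\eta\in\mathbb R^b$ have i.i.d. coordinates satisfying Condition 1. Let $\xi$ be an independent vector of i.i.d. symmetric variables with variance one and all moments. Suppose $L_1L_1^\top=\tau I_b$ and $L_0L_0^\top\preceq\tau I_b$. Let $L_t=(1-t)L_0+tL_1$ have columns $\ell_i(t)$, and let $\Lambda_t\sim\mathcal N(0,\tau I_b-L_tL_t^\top)$ be independent of $(\eta,\xi)$. For each fixed integer $\nu\ge2$,

$$d_{\rm TV}(\eta+L_1\xi,\ \eta+L_0\xi+\Lambda_0)\le C\sup_{0\le t\le1}\sum_{s=4,6,\dots,2\nu}\Big\|\frac d{dt}\mathcal K_s(L_t)\Big\|+C\sum_i\big(\|\ell_i(0)\|+\|\ell_i(1)\|\big)^{2\nu+2}.\tag{A8}$$

In particular, with an independent $\Lambda\sim\mathcal N(0,\tau I_b)$,

$$d_{\rm TV}(\eta+L_1\xi,\ \eta+\Lambda)\le C\|\mathcal K_4(L_1)\|.\tag{A9}$$

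*Proof.* Convexity of the operator norm shows that $\Lambda_t$ is well defined. For a Borel set $E$, put $F(x)=\Pr(x+\eta\in E)$. All derivatives of $g$ are integrable, so

$$\partial^\gamma F(x)=(-1)^{|\gamma|}\,\mathbb E\Big\{\mathbf 1_E(x+\eta)\prod_j\rho_{\gamma_j}(\eta_j)\Big\},\qquad\rho_0=1 .$$

Also $\mathbb E\rho_k(\eta_1)=\int g^{(k)}=0$ for $k\ge1$. Lemma A1 and duality give $\sup_x\|\nabla^sF(x)\|\le C_s$, with no dependence on $b$ or $E$.

Evaluate all derivatives of $F$ at $L_t\xi+\Lambda_t$. The Gaussian interpolation formula gives

$$\frac d{dt}\mathbb EF(L_t\xi+\Lambda_t)=\sum_i\Big\{\mathbb E\,\xi_i\langle\dot\ell_i,\nabla F\rangle-\mathbb E\langle\dot\ell_i\otimes\ell_i,\nabla^2F\rangle\Big\}.$$

Apply (A7) to each $\xi_i$ with $s_0=2\nu+2$. The odd cumulants vanish, and the second-order term cancels the Gaussian term. What remains is

$$\sum_{s=4,6,\dots,2\nu}\frac{\kappa_s(\xi_1)}{s!}\Big\langle\frac d{dt}\mathcal K_s(L_t),\ \mathbb E\nabla^sF\Big\rangle+O\Big(\sum_i\|\dot\ell_i\|\,\|\ell_i\|^{2\nu+1}\Big).$$

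Integrating over $t$ proves (A8).

For (A9), take $L_0=0$ and $\nu=3$, and put $\delta=\|\mathcal K_4(L_1)\|$. We may assume $\delta\le1$. By (A1), $\|\mathcal K_6(L_1)\|\le\delta^{3/2}$ and $\sum_i\|\ell_i(1)\|^8\le\delta^2$. ∎

**Lemma A6.** Let $O$ be uniformly distributed among the matrices with $b$ orthonormal rows in a fixed subspace of $\mathbb R^{n'}$, where $n'\le n$. If that subspace has dimension $n_0\ge\max(cn,2b)$, then

$$\mathbb E\|\mathcal K_4(O)\|^2\le C\big(b^4/n^3+b^2/n^2\big).$$

*Proof.* Let $P$ project onto the subspace. For a unit vector $z$ in it, $\|Oz\|^2$ has the $\operatorname{Beta}(b/2,(n_0-b)/2)$ law. Its mean is $b/n_0$ and its fourth central moment is at most $Cb^2/n_0^4$. By polarization,

$$\mathbb E(O^\top O)_{ij}^4\le C(b/n_0)^4P_{ij}^4+Cb^2/n_0^4 .$$

Sum over $i,j$, using (A1) and $\sum_{i,j}P_{ij}^4\le n_0$. ∎

**Lemma A7.** Suppose $\Psi$ has orthonormal columns and squared row norms at most $h$, with $b/\{\max(1,nh)\log n\}\to\infty$. Put $\omega^2=4b/N$, and let $k\ge0$ satisfy $(k+1)\omega^2\le1/4$. For large $n$, there are disjoint sets $S_0,\dots,S_k,S_*,S_\circ$ with

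$$|S_l|=b,\quad\|\Psi_l\|_{\rm op}\le\omega\quad(0\le l\le k),\qquad\Psi_*^\top\Psi_*\succeq I/4,\qquad|S_\circ|\ge N/4 .$$

If $\Psi$ has at most $q$ columns, then every matrix $R=-F\Psi_*^+$ satisfies

$$R\Psi_*=-F,\qquad\|R\|_{\rm op}\le2\|F\|_{\rm op},\qquad\|\mathcal K_4(R)\|^2\le C\|F\|_{\rm op}^8h^2q.\tag{A10}$$

*Proof.* Assign each row independently: to each $S_l$ with probability $2b/N$, to $S_*$ with probability $1/2$, and otherwise to $S_\circ$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite matrices of order at most $n$, each of operator norm at most $h$, with mean $\mu I$. Its spectrum lies in $[\mu/2,2\mu]$ except with probability at most $2ne^{-\mu/(8h)}$. Apply this to the Gram matrices of the $S_l$ and of $S_*$, and apply the scalar bound to the set sizes. A union bound shows that, with probability tending to one, all requirements hold with $|S_l|\ge b$. Discard the surplus rows.

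We have $\|\Psi_*^+\|_{\rm op}\le2$, and the columns of $\Psi_*^+$ have norm at most $4\sqrt h$. If $z_i$ are the columns of $R$, then (A1) gives $\|\mathcal K_4(R)\|^2\le\max_i\|z_i\|^4\,\|R^\top R\|^2$. Since $R$ has rank at most $q$, (A10) follows. ∎

**Proof of Theorem 2(ii).** Apply Lemma A6 in the orthogonal complement of the columns of $\Psi$. It provides $O$ with $O\Psi=0$ and $\|\mathcal K_4(O)\|\to0$. Put $W=O\tilde Y$.

The differenced noise is the sum of an i.i.d. Gaussian vector and an independent i.i.d. symmetric vector with all moments. The image of the Gaussian part under $O$ has i.i.d. Gaussian coordinates and serves as $\eta$ in (A9). Thus $W$ is within total variation distance $o(1)$ of a spherical Gaussian vector. ∎

**Proof of Theorem 3.** The differenced noise is symmetric and satisfies Condition 1. The case $\Psi=0$ is trivial. Otherwise we make three reductions.

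- Replace $\Psi$ by an orthonormal basis of its column space.
- Replace $q$ by $\max(q,\sqrt n)$. This leaves $b^*$ unchanged, and the squared row norms are at most $h=C_0q/n$.
- Assume $\zeta\le1/8$ and $b\ge n^{6/7}$. This is allowed because $b^*\ge n^{7/8}$ here, and deleting coordinates of $W$ preserves the conclusion.

Now $b/q\ge n^{1/42}$, so Lemma A7 applies.

*Case 1: $n^{13/16}<q\le n^{5/6}$.* Use Lemma A7 with $k=0$ and construction (4), choosing $O$ to satisfy the bound of Lemma A6. Then (3) holds with $\tau\le Cb/n$. By (A1) and (A10),

$$\|\mathcal K_4(L)\|^2\le C\Big(\frac{b^4q^3}{n^6}+\frac{b^8}{n^7}+\frac{b^6}{n^6}\Big)\to0,$$

since $b=o(n^{7/8})$. The conclusion follows from (2) and (A9).

*Case 2: $n^{1/2}\le q\le n^{13/16}$.* Use construction (6) with the sets of Lemma A7. The choice of $k$ gives $k\omega^2\le1/(40\lambda)$ and $k\ge cn/b\ge cn^\zeta$.

First, we solve (7). Write $R(B)=-(F_0-BF_1)\Psi_*^+$, where

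$$F_0=\Psi_0+k^{-1}\sum_lx_l\Psi_l,\qquad F_1=k^{-1}\sum_ly_l\Psi_l .$$

Then $\|F_0\|_{\rm op}\le2\omega$ and $\|F_1\|_{\rm op}\le\sqrt\lambda\,\omega$, and the rows of $F_0$ have norm at most $2\sqrt h$.

On the ball of symmetric matrices with $\|B\|_{\rm op}\le1/(2\lambda)$, we have $\|R(B)\|_{\rm op}\le5\omega$. There the right side of (7) has operator norm at most

$$\frac1{8\lambda}+\frac{25}2k\omega^2<\frac1{2\lambda}.$$

Its Lipschitz constant is at most $\frac12+10\sqrt\lambda\,k\omega^2\le\frac34$. Hence (7) has a solution $B$ in this ball, and (3) holds with $\tau=1/k$.

Second, we bound the columns $\beta_j=Be_j$. Applying (7) to $e_j$ gives

$$\|\beta_j\|\le\tfrac14\|\beta_j\|+5k\omega\big(2\sqrt h+\sqrt\lambda\,\omega\|\beta_j\|\big)\le\tfrac38\|\beta_j\|+10k\omega\sqrt h .$$

Thus $\|\beta_j\|^2\le h/\omega^2\le Cq/b$.

Third, we apply (A8) with $L_1=L$ and $L_0=k^{-1}[x_1I_b,\dots,x_kI_b,0]$. Here $L_0L_0^\top=\tau I_b$, so $\Lambda_0=0$. The vector $\eta+L_0\xi$ has i.i.d. coordinates. For even $s$ with $4\le s\le2\nu$,

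$$\mathcal K_s(L_t)=k^{-s}\sum_{l=1}^k\sum_{j=1}^b(x_le_j-ty_l\beta_j)^{\otimes s}+t^s\mathcal K_s(R(B)).$$

Expand the tensor power according to the number $a$ of factors equal to $\beta_j$. Summing over $l$ produces a coefficient of size $O(k^{1-s})$, which is $O(k^{-3})$. There are four kinds of terms.

- The term with $a=0$ does not depend on $t$.
- The terms with $a=1$ vanish by (5).
- For $2\le a<s$ and a fixed arrangement of the factors, the tensors for different $j$ are orthogonal, because one factor is $e_j$. Their sum has squared norm at most $\sum_j\|\beta_j\|^4\le Cq^2/b$.
- For $a=s$, the squared norm is $\sum_{j,j'}\langle\beta_j,\beta_{j'}\rangle^s\le\max_j\|\beta_j\|^4\,\|B^2\|^2\le Cq^2/b$.

The columns of $R(B)$ have norm at most one. By (A1) and (A10),

$$\|\mathcal K_s(R(B))\|^2\le\|\mathcal K_4(R(B))\|^2\le Cb^4q^3/n^6\le Cb^5q^2/n^6 .$$

Finally, every column of $L_0$ and $L_1$ has norm at most $k^{-1/2}$. So (A8) bounds the total variation distance by

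$$C\big(b^5q^2/n^6\big)^{1/2}+Cnk^{-\nu-1}\le C(b/b^*)^{5/2}+Cn^{-\zeta}\to0 .\qquad∎$$

**Proof of Theorem 4(i).** Differencing removes the intercept, so we may take $\Psi$ to be an $N\times d$ standard Gaussian matrix.

Suppose $q\le n^{5/6}$. With probability tending to one, all squared row norms of $\Psi$ are at most $2\max(q,\sqrt n)$ and $\Psi^\top\Psi\succeq cnI$. The leverage condition then holds, and Theorem 3 applies.

Suppose $q>n^{5/6}$, so that $b^*=\min(n^{7/8},n^{7/4}/q)$. Use construction (4) with fixed disjoint sets of sizes $|S_0|=b$ and $|S_*|=|S_\circ|=\lfloor n/5\rfloor$. Choose $O$ to satisfy the bound of Lemma A6. Since $d\le n/10$, the matrix $\Psi_*$ has full column rank almost surely, so (3) holds. The singular value bound in Appendix A1 gives $\tau\le C\max(b,q)/n$ with probability tending to one.

The law of $R=-\Psi_0\Psi_*^+$ is invariant under right multiplication by orthogonal matrices. Hence $R$ has the law of $(RR^\top)^{1/2}O'$, where $O'$ is independent of $R$ and uniform with orthonormal rows. Applying (A1) and Lemma A6 to both blocks of $L$, we obtain

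$$\|\mathcal K_4(L)\|^2=O_{\Pr}\Big\{\frac{\max(b,q)^4}{n^4}\Big(\frac{b^4}{n^3}+\frac{b^2}{n^2}\Big)\Big\}.$$

This tends to zero in probability, because $b=o(n^{7/8})$ and $bq=o(n^{7/4})$. By (2) and (A9), the total variation distance between $W$ and a vector with i.i.d. coordinates tends to zero in probability. ∎
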